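# A Short Proof of the Output Bound for Optimal Unbiased Label Randomizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Badanidiyuru et al. that an optimal unbiased differentially private randomizer on $k$ labels needs at most $2k$ outputs. The proof reweights the outputs of a given randomizer. Reweighting preserves privacy automatically, so only $2k$ linear equations remain. We also examine the existence of an optimum, which the original proof takes for granted. An optimum exists for every superlinear convex loss, including the squared loss, but may fail to exist for the absolute loss. A separate argument shows that $2k-1$ outputs suffice to match any given randomizer on all convex losses at once.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what the result of a computation reveals about any one participant. In label DP [CH11], the features of a training example are public and its label is protected. A simple way to provide this protection is to pass each label through a private randomizer before training.

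For regression, Ghazi et al. [GKK+23] determined the randomizers that minimize the expected loss between the true and the noisy label. Badanidiyuru et al. [BGK+23] added the requirement that the noisy label be unbiased. Their main structural result [BGK+23, Theorem 6] asserts that, for every convex loss and every prior on a finite label set $\mathcal Y$, some optimal unbiased randomizer has at most $2|\mathcal Y|$ outputs. Their proof decomposes the randomizer into staircase columns and merges equal patterns. It then repeatedly perturbs the rows until their large entries are contiguous, orders the resulting intervals, and bounds the length of a chain.

In this work, we obtain the bound without any of these steps. Privacy constrains only the *ratios* between the probabilities of an output under different labels, so we may give each output any nonnegative weight. The weights must satisfy two equations per label, one for total probability and one for the mean. The classical elimination argument of Carathéodory then leaves at most $2|\mathcal Y|$ nonzero weights.

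The statement needs one correction. Read literally, it asserts that an optimum exists for every convex loss, and we show that this is false. We prove its conclusion in every instance where an optimum exists, and we prove existence under a growth condition that the squared loss satisfies.

**Organization.** Section 2 fixes notation. Section 3 states the results and explains the ideas. Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains the whole proof of the main theorem. Appendices B and C prove the two complementary results, neither of which is used in Appendix A.

## 2 Preliminaries

Throughout, $\varepsilon>0$, the label set $\mathcal Y\subset\mathbb R$ has finite size $k\ge1$, and $\mathcal P=(p_y)_{y\in\mathcal Y}$ is a prior on $\mathcal Y$. A *randomizer* $\mathcal M$ assigns to each label $y$ a real random variable $\mathcal M(y)$, whose law may be any Borel probability measure.

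**Definition 1 (Admissible randomizer).** A randomizer is *$\varepsilon$-DP* if $\Pr[\mathcal M(y)\in S]\le e^\varepsilon\Pr[\mathcal M(y')\in S]$ for all labels $y,y'$ and Borel sets $S$. It is *unbiased* if each $\mathcal M(y)$ is integrable with mean $y$. We call it *admissible* if it has both properties.

A loss $g:\mathbb R\times\mathcal Y\to\mathbb R$ is *convex* if it is convex in its first argument.

**Definition 2 (Noisy label loss; [GKK+23, BGK+23]).** For a convex loss $g$ and an admissible $\mathcal M$, let
$$\mathcal G(\mathcal M;\mathcal P):=\sum_{y}p_y\,\mathbb E\,g(\mathcal M(y),y)\in(-\infty,\infty],$$
with $0\cdot\infty=0$. We call $\mathcal M$ *optimal* if it minimizes this quantity among admissible randomizers.

A randomizer with finitely many outputs $t_1,\dots,t_n$, not necessarily distinct, is given by the probabilities $M_{y\to i}\ge0$ of returning $t_i$ on input $y$. The vector $(M_{y\to i})_y$ is its $i$th *column*. The randomizer is admissible provided that, for all $y,y',i$,
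$$M_{y\to i}\le e^\varepsilon M_{y'\to i},\qquad \sum_j M_{y\to j}=1,\qquad \sum_j M_{y\to j}\,t_j=y. \tag{1}$$

## 3 Unbiased Randomizers with Few Outputs

Our main result is the following form of [BGK+23, Theorem 6].

**Theorem 3.** *Let $g$ be any convex loss.*

*(i) For every admissible $\mathcal M$ there is an admissible $\mathcal M'$ with at most $2k$ outputs and $\mathcal G(\mathcal M';\mathcal P)\le\mathcal G(\mathcal M;\mathcal P)$. In particular, if an optimal randomizer exists, then one exists with at most $2k$ outputs.*

*(ii) An optimal randomizer exists if some label $y_0$ with $p_{y_0}>0$ satisfies $g(t,y_0)/|t|\to\infty$ as $|t|\to\infty$.*

The idea is easiest to see when $\mathcal M$ has finitely many outputs. Each column contributes a vector in $\mathbb R^{2k}$ to the equations in (1). If there are more than $2k$ columns, these vectors are linearly dependent. We rescale the columns along the dependence, in a direction that does not increase the loss, until one of them vanishes. The same argument handles an arbitrary $\mathcal M$, because the mean of a random vector is a finite convex combination of its values. Part (ii) follows by taking a limit of randomizers with $2k$ columns. See Appendix A.

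**Existence of an optimum.** The hypothesis in (ii) cannot be dropped. When the loss grows linearly, an output of vanishing probability can move off to infinity and carry a fixed part of the mean at bounded cost.

**Proposition 4.** *Let $\varepsilon=\ln2$, let $\mathcal P$ be uniform on $\{0,2,3\}$, and let $g(t,y)=|t-y|$. The infimum of $\mathcal G(\mathcal M;\mathcal P)$ over admissible $\mathcal M$ is $34/9$, and it is not attained.*

This loss is convex and minimized at $t=y$, as assumed in [BGK+23, Appendix B]. The proof there starts from an optimal randomizer, so it addresses the conditional statement in Theorem 3(i). We verify the example in Appendix B.

**The shape of the columns.** The original argument also describes the columns of an optimal randomizer, which counting equations does not do. We recover their interval shape separately, with a slightly better bound.

**Theorem 5.** *Let $k\ge2$. For every admissible $\mathcal M$ there is an admissible $\mathcal M'$ with at most $2k-1$ outputs such that*
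$$\mathbb E\,\varphi(\mathcal M'(y))\le\mathbb E\,\varphi(\mathcal M(y))\quad\text{for all } y\in\mathcal Y\text{ and all convex }\varphi:\mathbb R\to\mathbb R.$$
*Each column of $\mathcal M'$ is proportional to a vector that equals $e^\varepsilon$ on a run of consecutive labels and $1$ elsewhere.*

Here we keep the probability mass common to all labels and pack the remaining mass of each label into a single window. The endpoints of the $k$ windows delimit at most $2k-1$ intervals, and we average the output over each. See Appendix C.

## 4 Related Work

Kairouz, Oh and Viswanath [KOV16] introduced staircase columns, which are multiples of vectors in $\{1,e^\varepsilon\}^k$. They used them, with linear programming, to find optimal mechanisms with at most $k$ outputs for a class of information-theoretic objectives.

Besides [BGK+23], the closest work is that of Baek, Kim and Chung [BKC26], who minimize the worst-case variance of an unbiased randomizer. They decompose the randomizer into staircase columns and merge these into $2^k$ outputs (their Lemma 3). They then pass to a cone program whose optimum is attained (Theorem 4), and count linear conditions to reach $3k$ outputs (Proposition 5). Our final count is of the same kind. We apply it directly to the given randomizer, with no decomposition, merging or reformulation. Theorem 5 with $\varphi(t)=t^2$ also lowers their bound from $3k$ to $2k-1$. For inputs ranging over an interval, Park, Yoon and Lee [PYL26] determine the minimax variance when $\varepsilon$ is small.

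The tools in Appendix A are classical. Lemma 6 followed by Carathéodory's elimination is the standard way to match finitely many integrals with a finitely supported measure [Ric57, BT06]. We include both arguments in full.

In Appendix C, the window is the *shadow* of a point mass in the sense of Beiglböck and Juillet [BJ16], and the comparison with a chord is a sign-change argument as in [KN63]. Densities with a sliding window also appear in the piecewise and square wave mechanisms [WXY+19, LWL+20].

## 5 Conclusion

The bound $2|\mathcal Y|$ counts the equations that say a randomizer is normalized and unbiased. Proving it requires no knowledge of which privacy constraints are tight.

**Discussion.** The proof of Theorem 3(i) uses convexity only to make the loss nonnegative, and it never uses the order of the labels. It therefore applies to every nonnegative measurable loss. For labels in $\mathbb R^d$ it gives $(d+1)k$ outputs.

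**Limitations and future work.** We do not determine whether $2k-1$ is the best bound, or exactly which losses of linear growth admit an optimum. It would also be interesting to turn the windows of Appendix C into a fast algorithm.

## A The Number of Outputs of an Optimal Randomizer

We use one standard fact, in which the convex hull is taken without closure.

**Lemma 6.** *If an integrable random vector $X$ lies in $S\subseteq\mathbb R^d$ almost surely, then $\mathbb EX\in\operatorname{conv}S$.*

*Proof.* Translate so that $\mathbb EX=0$, and induct on $d$, the case $d=0$ being trivial. If $0\notin\operatorname{conv}S$, there is $a\neq0$ with $\langle a,x\rangle\ge0$ on $S$. Since $\mathbb E\langle a,X\rangle=0$, we have $X\in S\cap a^\perp$ almost surely. By induction $0\in\operatorname{conv}(S\cap a^\perp)$, a contradiction. ∎

*Proof of Theorem 3.* Subtracting a supporting line from each $g(\cdot,y)$ changes the loss of all admissible randomizers by the same constant, and preserves the hypothesis of (ii). So assume $g\ge0$.

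**(i)** Let $\mu$ be the law of $\mathcal M(y_*)$ for some fixed label $y_*$. By privacy, each $\mathcal M(y)$ has a density $v_y\ge0$ with respect to $\mu$, and $v_y\le e^\varepsilon v_{y'}$ for all $y,y'$ on a set $T$ with $\mu(T)=1$. Take $v_{y_*}\equiv1$, and put
$$A(t):=\big(v_y(t),\ t\,v_y(t)\big)_{y\in\mathcal Y}\in\mathbb R^{2k},\qquad c(t):=\sum_y p_y\,v_y(t)\,g(t,y).$$
Then $\int A\,d\mu=(1,y)_{y\in\mathcal Y}$ and $\int c\,d\mu=\mathcal G(\mathcal M;\mathcal P)$. Apply Lemma 6 to $(A,c)$, or to $A$ alone if the loss is infinite. We obtain $t_1,\dots,t_n\in T$ and $w_1,\dots,w_n\ge0$ with
$$\sum_i w_iA(t_i)=(1,y)_{y\in\mathcal Y},\qquad \sum_i w_i\,c(t_i)\le\mathcal G(\mathcal M;\mathcal P). \tag{2}$$

Choose a solution of (2) with $n$ as small as possible. If $n>2k$, then $\sum_i\theta_iA(t_i)=0$ for some $\theta\ne0$, whose sign we choose so that $\sum_i\theta_ic(t_i)\ge0$. The coordinate $v_{y_*}\equiv1$ gives $\sum_i\theta_i=0$, so some $\theta_i$ is positive. Let $\eta:=\min\{w_i/\theta_i:\theta_i>0\}$. The weights $w_i-\eta\theta_i$ are nonnegative and satisfy (2), and one of them is zero. This contradicts minimality, so $n\le2k$.

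Let $\mathcal M'$ return $t_i$ with probability $M_{y\to i}:=w_i\,v_y(t_i)$. The inequality in (1) holds because $t_i\in T$. The equations in (1) and the bound on the loss are exactly (2).

**(ii)** Adding Laplace noise of sufficiently large scale is admissible. So by (i), the infimum of the loss is finite, and it is approached by a sequence of randomizers satisfying (1) with $2k$ columns, some possibly zero. Write $t_i^r$ and $M^r_{y\to i}$ for the outputs and probabilities of the $r$th one, and let $B$ bound all their losses.

Pass to a subsequence along which every $M^r_{y\to i}$ converges and, for each $i$, either $t_i^r$ converges or $|t_i^r|\to\infty$. In the second case, for every $y$ and all large $r$,
$$M^r_{y\to i}\,|t_i^r|\ \le\ e^\varepsilon M^r_{y_0\to i}\,|t_i^r|\ \le\ \frac{e^\varepsilon B}{p_{y_0}}\cdot\frac{|t_i^r|}{g(t_i^r,y_0)}\ \longrightarrow\ 0 .$$
In the limit, such a column contributes neither probability nor mean. Hence the limits of the remaining columns and outputs satisfy (1). Since $g$ is continuous and nonnegative, the loss of this limiting randomizer is at most the infimum. ∎

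## B An Instance with No Optimal Randomizer

*Proof of Proposition 4.* Let $\mathcal M$ be admissible, let $\nu_y$ be the law of $\mathcal M(y)$, and put $L_y(x):=\int(x-t)_+\,d\nu_y(t)$. Unbiasedness gives $\int(t-x)_+\,d\nu_y(t)=L_y(x)+y-x$. In particular,
$$\mathcal G(\mathcal M;\mathcal P)=\tfrac23\big(L_0(0)+L_2(2)+L_3(3)\big).$$

**Lower bound.** Integrate $(x-t)_+$ against $\nu_0\le2\nu_y$, and $(t-x)_+$ against $\nu_3\le2\nu_0$. This gives
$$L_0(x)\le2L_y(x), \tag{3}$$
$$L_3(x)+3-x\le2\big(L_0(x)-x\big). \tag{4}$$
Combining (4) with the case $y=3$ of (3) yields $L_0(x)\ge\frac23(3+x)$. Using (3) again,
$$L_0(0)\ge2,\qquad L_2(2)\ge\tfrac53,\qquad L_3(3)\ge2 .$$
Thus $\mathcal G(\mathcal M;\mathcal P)\ge34/9$.

**Equality is impossible.** Equality requires $L_2(2)=5/3$ and $L_0(0)=2$. The first makes (3) tight at $x=2$ for both $y=2$ and $y=3$, so $\nu_2=\nu_0/2=\nu_3$ on $(-\infty,2)$. The second makes (4) tight at $x=0$, so $\nu_3=2\nu_0\ge\nu_2$ on $(0,\infty)$. Hence $\nu_2\le\nu_3$ everywhere. Both are probability measures, so they are equal, although their means differ. This is a contradiction.

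**Approaching the bound.** For $0<\delta<1/3$, put $\eta:=\delta/(1+6\delta)$ and use the following output probabilities.

| label | output $-3$ | output $3$ | output $3+1/\delta$ |
|---|---|---|---|
| $0$ | $2/3$ | $1/3-\delta$ | $\delta$ |
| $2$ | $1/3+\eta$ | $2/3-2\delta$ | $2\delta-\eta$ |
| $3$ | $1/3$ | $2/3-2\delta$ | $2\delta$ |

The rows sum to $1$ and have means $0,2,3$. Since $0<\eta<\delta$, the entries of each column are within a factor $2$ of one another. The loss is $34/9+10\eta/3$, which tends to $34/9$ as $\delta\to0$. ∎

## C One Randomizer for All Convex Losses

*Proof of Theorem 5.* Write $\lambda=e^\varepsilon$, and let $\nu_y$ be the law of $\mathcal M(y)$.

**The common part.** Take densities of the $\nu_y$ with respect to a common measure, and let $\mu$ have their pointwise minimum as its density. Privacy gives $\mu\le\nu_y\le\lambda\mu$. Put $m:=\mu(\mathbb R)$. The $\nu_y$ are not all equal, so $1/\lambda<m<1$.

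Let $q:(0,m)\to\mathbb R$ be the quantile function of $\mu$. It is nondecreasing and integrable, and it pushes Lebesgue measure forward to $\mu$. The function $f_y:=(d\nu_y/d\mu)\circ q$ is a probability density on $(0,m)$, under which $q$ has law $\nu_y$. We may take $1\le f_y\le\lambda$.

**One window per label.** Let $w:=(1-m)/(\lambda-1)\in(0,m)$. For $0\le s\le m-w$, let $F_s$ be the probability density on $(0,m)$ that equals $\lambda$ on the window $(s,s+w)$ and $1$ elsewhere. For every label $y$,
$$h\le0\text{ on the window and }h\ge0\text{ off it}\quad\Longrightarrow\quad hF_s\le hf_y\ \text{ pointwise}. \tag{5}$$
The mean $a(s):=\int qF_s$ is continuous and nondecreasing in $s$. Integrating (5) with $s=0$ and $h=q-q(w)$ gives $a(0)\le y$. With $s=m-w$ and $h=q(m-w)-q$, it gives $a(m-w)\ge y$. So we can choose $s_y$ with $a(s_y)=y$, and $s_y$ increases with $y$.

We claim that, for every convex $\varphi$,
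$$\int\varphi(q)F_{s_y}\le\int\varphi(q)f_y. \tag{6}$$
If $0<s_y<m-w$, let $\ell$ be the affine function agreeing with $\varphi$ at $q(s_y)$ and $q(s_y+w)$, or a supporting line there if the two points coincide. Then (5) applies to $h=\varphi(q)-\ell(q)$. The integral of $\ell(q)$ is $\ell(y)$ under both densities, so (6) follows.

If $s_y=0$, the nonnegative function $(q-q(w))(f_y-F_0)$ has integral zero. Hence $f_y=F_0$ almost everywhere on $\{q\ne q(w)\}$. Both densities have total mass $1$, so $q$ has the same law under them, and (6) is an equality. The case $s_y=m-w$ is symmetric.

**Averaging.** For $u\in(0,m)$, the set $J(u):=\{y:s_y<u<s_y+w\}$ is a run of consecutive labels, possibly empty. It changes only at the endpoints of the $k$ windows. Ignoring those points, it takes at most $2k-1$ nonempty values.

For each value $J$ taken on a set of measure $\rho_J>0$, let $t_J$ be the average of $q$ over that set. On input $y$, return $t_J$ with probability $\lambda\rho_J$ if $y\in J$, and $\rho_J$ otherwise. This randomizer is $\varepsilon$-DP. Each $F_{s_y}$ is constant on each of these sets, so the probabilities sum to $1$ and the mean is $y$. By Jensen's inequality, the expectation of $\varphi$ is at most the left side of (6).

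It remains to remove the output $t_\emptyset$, if present. It has the same probability $\rho:=\rho_\emptyset\le m<1$ under all labels. Delete it, replace every other $t_J$ by $\rho t_\emptyset+(1-\rho)t_J$, and divide the remaining probabilities by $1-\rho$. This preserves (1) and the shape of the columns. By convexity, it does not increase the expectation of $\varphi$. ∎
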